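\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Deterministic Polynomial-Time Algorithm for\\ Equilibrium Gradients of Sparse, Uniformly Stable\\ Markov-Modulated Jackson Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State space truncation gives rigorous error bounds for equilibrium rewards and their gradients, but for a network of $d$ queues an adequate truncation set is typically exponentially large in $d$. We remove this obstacle for open networks of single-server queues in which arrivals and services at each station are driven by a finite Markov phase process that is unaffected by the queue lengths. Such networks generally have no product form. We assume a routing graph of bounded degree and uniform bounds on the phase processes, the routing and the stability margin. The margin can be any fixed positive number, so traffic need not be light. For a Lipschitz reward at one station, and model data that depend analytically on a parameter, we compute the equilibrium reward and its derivative deterministically to within $\epsilon$, at a cost that is polynomial in $1/\epsilon$ and independent of $d$. The main step is to prove that the equilibrium reward is analytic in an admission probability, on a complex neighborhood of $[0,1]$ that does not shrink as the network grows.
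\end{abstract}

\section{Introduction}

Let $X=(X(s):s\geq0)$ be the vector of queue lengths in an open network with $d$ stations, and let $Y(s)$ record the phases of its arrival and service mechanisms. Suppose that $(X,Y)$ is a Markov jump process whose rates depend on a scalar parameter $\theta$, with equilibrium distribution $\pi(\theta)$. For a reward function $r$, we wish to compute
\[
\alpha(\theta)=\sum_{x,y}\pi(\theta,x,y)\,r(x,y)
\]
and its derivative at a point $\theta_0$, with an error bound that holds with certainty.

\citet{MG} obtained such bounds for $\alpha'(\theta_0)$ by confining regenerative cycles to a finite set $A$ and controlling the omitted excursions with Lyapunov functions. Their work builds on the bounds for $\alpha(\theta_0)$ of \citet{IG} and \citet{GZ}; other truncation methods are reviewed by \citet{Kuntz}. The approach is very accurate for one or two queues, but it cannot be carried to large networks. In a Jackson network with utilization $\rho$ at every station, no state has equilibrium mass above $(1-\rho)^d$. The truncated cycle omits at least a fraction $\pi(A^c)$ of the mean cycle length, so retaining half of that length requires $|A|\geq(1-\rho)^{-d}/2$. Simulation can avoid exponential growth, as \citet{BCSG} show for reflected Brownian motion, but its guarantees are statistical. This raises the question of whether sure bounds for large networks without product form can be computed in polynomial time.

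We show that they can, for single-server networks whose phases evolve independently of the queue lengths. This class includes networks of exponential servers fed by phase-type renewal or Markovian arrival streams, and networks whose servers change speed or break down at random. It does not include non-exponential service times whose clock stops while the server is idle. We require a routing graph of bounded degree, analytic dependence on $\theta$, and uniformity conditions on the phases, the routing and the stability margin that are similar to those of \citet{BCSG}. For a Lipschitz reward at one station, Theorem~\ref{thm:main} then gives $\alpha(\theta_0)$ and $\alpha'(\theta_0)$ to within $\epsilon$ at a cost polynomial in $1/\epsilon$, whatever the number of stations. To our knowledge, no deterministic polynomial-time method was known for these networks, even for $\alpha(\theta_0)$. Our bounds are a priori. Their constants are computable but very conservative, and the degree of the polynomial grows as the stability margin shrinks, so the result concerns complexity rather than practical speed.

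Our approach truncates the number of customers and stations that interact. We admit each customer to each queue with probability $t$, expand the reward in powers of $t$, and continue the series analytically to $t=1$. Expansions of this kind are the basis of light-traffic theory \citep{RS} and of the power-series algorithm of \citet{HKR}. \citet{HBa,HBb} developed that algorithm for Markovian networks and gave conditions for analyticity in light traffic. Analyticity for a fixed system is also studied by \citet{MM} and \citet{Z}. The passage from analyticity to a polynomial-time algorithm follows the work of \citet{B} and \citet{PR} on partition functions, where \citet{LWYY} obtain the needed analyticity from a subcritical percolation of information in the dynamics.

The new ingredient is Theorem~\ref{thm:analytic}: the region of analyticity is independent of $d$, at any fixed stability margin. No weak coupling between stations is assumed. The proof represents the $k$th derivative in $t$ by $k$ marks that move as second-class customers, a standard device for particle systems, and that must all merge into one. A mark advances only when its server has nobody else to serve. We therefore need a bound on the probability that many servers stay busy over prescribed time intervals, and Section~\ref{sec:lyap} derives one from Lyapunov functions.

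\section{The Cluster Approximation to the Gradient}\label{sec:approx}

Let $V=\{1,\dots,d\}$ be the set of stations. A state is a pair $(x,y)$, where $x\in\mathbb{Z}_+^V$ and $y_i$ lies in a finite set of phases. When station $i$ is in phase $u$, three kinds of \emph{events} move it to phase $v$, where $v=u$ is allowed: silent events at rate $\sigma_i(u,v)$, exogenous arrivals at rate $\lambda_i(u,v)$, and service attempts at rate $\mu_i(u,v)$.

Each service attempt at $i$ independently selects a destination $j\in V\cup\{0\}$ with probability $R_{ij}$, where $0$ is the exit. If $x_i>0$, one customer moves from $i$ to $j$. If $x_i=0$, the attempt is \emph{wasted}. We take $R_{ii}=0$, since immediate feedback is a silent event, and write $R=(R_{ij}:i,j\in V)$.

Let $e_i$ be the $i$th unit vector, with $e_0=0$. Put $\Gamma_{ij}x=x-e_i+e_j$ if $x_i>0$ and $\Gamma_{ij}x=x$ otherwise. Let $y^{iv}$ be $y$ with $y_i$ replaced by $v$, and put $q_i=\sigma_i+\lambda_i+\mu_i$. The generator is
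\begin{align}
Qf(x,y)=\sum_{i\in V}\sum_v\Big[&\sigma_i(y_i,v)f(x,y^{iv})+\lambda_i(y_i,v)f(x+e_i,y^{iv})\nonumber\\
&+\mu_i(y_i,v)\sum_{j=0}^dR_{ij}f(\Gamma_{ij}x,y^{iv})-q_i(y_i,v)f(x,y)\Big].\label{eq:gen}
\end{align}
The phases are independent Markov jump processes with rates $q_i$. Let $L_i$ and $\nu_i$ be the generator and the equilibrium distribution of the $i$th phase. Put $\lambda_i(u)=\sum_v\lambda_i(u,v)$ and $\bar\lambda_i=\sum_u\nu_i(u)\lambda_i(u)$, and define $\mu_i(u)$ and $\bar\mu_i$ in the same way.

We fix an integer $b\geq2$ and make the following assumptions.
\begin{enumerate}
\item[(A1)] Each station has at most $b$ phases, $\sum_vq_i(u,v)\leq b$ for all $i,u$, and each phase can be reached from each other phase by jumps with $q_i(u,v)\geq1/b$.
\item[(A2)] All row sums and column sums of $G=\sum_{n\geq0}R^n$ are at most $b$.
\item[(A3)] The total arrival rates $\gamma_i=\sum_j\bar\lambda_jG_{ji}$ satisfy $\gamma_i\leq\bar\mu_i-1/b$.
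\end{enumerate}
The row sums in (A2) are mean route lengths, and the column sums are the flows produced by unit input at every station. Any one open network with irreducible phases and $\gamma_i<\bar\mu_i$ for all $i$ satisfies (A1)--(A3) for some $b$. The restriction is that $b$ stays fixed as $d$ grows. This excludes, for example, a long tandem line with a single exit.

The reward $r(x,y)=r(x_o,y_o)$ depends on one station $o$, and
\begin{equation}\label{eq:r}
|r(0,u)|\leq1,\qquad|r(n+1,u)-r(n,u)|\leq1\quad(n\geq0).
\end{equation}
This covers the mean queue length and its tail probabilities. Section~\ref{sec:lyap} shows that the equilibrium reward $\alpha$ is well defined.

Throughout, $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise they depend only on $b$, and each is computable by following the proofs. By (A1), a phase process goes from any phase to any given phase in unit time with probability at least $c$. It follows that the mean meeting time $\tau_i(u,v)$ of two independent copies started at $u$ and $v$ is at most $C$. Since $\bar\mu_i\geq1/b$, the mean time to the next service attempt at $i$ is also at most $C$, from any phase.

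Now suppose that each customer about to join a queue, from outside or from another station, is admitted with probability $t\in[0,1]$ and otherwise leaves. This replaces $(\sigma_i,\lambda_i,R)$ by $(\sigma_i+(1-t)\lambda_i,t\lambda_i,tR)$, and it preserves (A1)--(A3). Put $\Delta_jf(x,y)=f(x+e_j,y)-f(x,y)$. The new generator is $Q_t=Q_0+tH$, where $H$ is the sum of the operators
\begin{equation}\label{eq:H}
\begin{aligned}
H_{0jv}f(x,y)&=\lambda_j(y_j,v)\,\Delta_jf(x,y^{jv}),\\
H_{ijv}f(x,y)&=\mu_i(y_i,v)R_{ij}\,I(x_i>0)\,\Delta_jf(x-e_i,y^{iv})
\end{aligned}
\end{equation}
over $i,j\in V$ and phases $v$. Both $Q_0$ and $H$ are bounded in the norm $\sup|f(x,y)|/(1+\sum_ix_i)$. For fixed initial phases $y$, the function
\[
F_T(t)=(e^{TQ_t}r)(0,y)
\]
is therefore entire. For $t\in[0,1]$, it is the expected reward at time $T$ when the network starts empty.

For $o\in W\subseteq V$, the \emph{subnetwork on} $W$ is obtained by deleting the other stations and letting customers routed to them leave. We indicate its quantities by a superscript $W$. Let $\mathcal S(W,m)$ be the finite set of its states having at most $m$ customers, and let $\|\cdot\|$ be the $\ell_1$ norm on row vectors. A \emph{routing graph} is an undirected graph on $V$ that joins $i$ and $j$ whenever $R_{ij}>0$. We fix one, with degrees at most $D$, where $D\geq2$.

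\begin{proposition}\label{prop:coef}
Assume (A1)--(A3), and let $m\geq1$ and $0\leq k\leq m$.
\begin{enumerate}
\item[(a)] The map $p\mapsto pQ_0^W$ is invertible on the zero-sum row vectors over $\mathcal S(W,m)$, and its inverse has norm at most $Cm|W|$.
\item[(b)] The coefficient of $t^k$ in $F_T^W(t)$ converges as $T\to\infty$ to $a_k^W=\pi_kr$. Here $\pi_0,\dots,\pi_m$ are the unique row vectors over $\mathcal S(W,m)$ with
\begin{equation}\label{eq:rec}
\pi_0Q_0^W=0,\quad\pi_0\mathbf 1=1,\qquad\pi_kQ_0^W=-\pi_{k-1}H^W,\quad\pi_k\mathbf 1=0\quad(k\geq1),
\end{equation}
and $\pi_k$ is supported on $\mathcal S(W,k)$.
\item[(c)] The coefficient $a_k=a_k^V$ of the whole network is
\begin{equation}\label{eq:cluster}
a_k=\sum_{\substack{W\ni o\text{ connected}\\|W|\leq k+1}}\ \ \sum_{o\in W'\subseteq W}(-1)^{|W\setminus W'|}\,a_k^{W'}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
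Under $Q_0^W$ no customer ever joins a queue. Couple two copies by running the phases at each station independently until they meet, and by using the same events afterwards. The two copies of a station agree once their phases have met and $m$ further service attempts have occurred. The mean coupling time is thus at most $Cm|W|$. For zero-sum $p$, this gives
\[
\int_0^\infty\|pe^{sQ_0^W}\|\,ds\leq Cm|W|\,\|p\|,
\]
which proves (a).

For (b), write the distribution at time $T$ as $\sum_kt^kp_k(T)$. Then $p_0(T)\to\pi_0$, and
\[
p_k(T)=\int_0^Tp_{k-1}(T-s)H^We^{sQ_0^W}\,ds\qquad(k\geq1).
\]
The operator $H^W$ adds at most one customer, and $H^W\mathbf 1=0$. Hence $p_k(T)$ is a zero-sum vector supported on $\mathcal S(W,k)$. Induction and dominated convergence give $p_k(T)\to\pi_k$.

For (c), give each station $j$ its own admission probability $t_j$, so that $F_T$ is entire in $(t_j:j\in V)$. Setting $t_j=0$ off $W'$ keeps those stations empty and yields $F_T^{W'}$. By inclusion--exclusion,
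\[
\sum_{o\in W'\subseteq W}(-1)^{|W\setminus W'|}F_T^{W'}
\]
consists of those monomials of $F_T$ whose variables, apart from $t_o$, are indexed exactly by $W\setminus\{o\}$. They have degree at least $|W|-1$. There are none if $W$ is disconnected, because $F_T^W$ depends only on the component of $o$ in $W$. Sum over $W$, put $t_j=t$, take the coefficient of $t^k$, and let $T\to\infty$.
\end{proof}

We do not know that $\sum_ka_k$ converges, so we damp its terms. Let $\delta>0$ be the constant of Theorem~\ref{thm:analytic} below, which depends only on $b$. Put
\[
\chi=1-e^{-2/\delta},\qquad\Psi(z)=-\frac\delta2\log(1-\chi z),
\]
and let $c_{m,k}$ be the sum of the coefficients of $z^0,\dots,z^m$ in $\Psi(z)^k$. Since $\Psi$ has non-negative coefficients and $\Psi(1)=1$, we have $0\leq c_{m,k}\leq1$. Our approximation to $\alpha$ is
\begin{equation}\label{eq:alpham}
\alpha_m=\sum_{k=0}^mc_{m,k}\,a_k.
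\end{equation}

Any of the rates and routing probabilities may depend on $\theta$, subject to the following condition.
\begin{enumerate}
\item[(A4)] For all real $\theta$ with $|\theta-\theta_0|<1/b$, conditions (A1)--(A3) hold, with the same phase sets, reward and routing graph. The functions $\sigma_i(u,v)$, $\lambda_i(u,v)$, $\mu_i(u,v)$ and $R_{ij}$ of $\theta$ extend holomorphically to the disc $|\theta-\theta_0|<1/b$, with modulus at most $b$.
\end{enumerate}
We approximate $\alpha'(\theta_0)$ by $\alpha_m'(\theta_0)$. As in \citet{GM}, it is found by differentiating the linear systems. Omitting the superscript $W$ and putting $\pi_{-1}=0$, we solve
\begin{equation}\label{eq:drec}
\pi_k'Q_0=-\pi_kQ_0'-\pi_{k-1}'H-\pi_{k-1}H',\qquad\pi_k'\mathbf 1=0.
\end{equation}
This uses only the model data and their first derivatives at $\theta_0$.

We measure cost by the number of arithmetic operations and comparisons, with the routing graph stored as adjacency lists. Each set $W$ in (\ref{eq:cluster}) with $k\leq m$ is the range of a walk of at most $2m$ steps from $o$, obtained by traversing a spanning tree. There are at most $D^{2m+1}$ such walks, and enumerating them lists the sets. Each $W$ has at most $2^m$ subsets $W'$ containing $o$, and $|\mathcal S(W',m)|\leq(4b)^{m+1}$. Gaussian elimination in (\ref{eq:rec}) and (\ref{eq:drec}) therefore gives $\alpha_m(\theta_0)$ and $\alpha_m'(\theta_0)$ in at most $D^{Cm}$ operations.

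\begin{theorem}\label{thm:main}
Assume (A1)--(A4) and (\ref{eq:r}). Then $\alpha$ is continuously differentiable near $\theta_0$. There are computable constants $\varrho=\varrho(b)>1$ and $K=K(b,D)$ such that, for all $m\geq1$,
\[
|\alpha(\theta_0)-\alpha_m(\theta_0)|+|\alpha'(\theta_0)-\alpha_m'(\theta_0)|\leq Km^5\varrho^{-m}.
\]
Consequently, for $0<\epsilon\leq1/2$, intervals of length $\epsilon$ containing $\alpha(\theta_0)$ and $\alpha'(\theta_0)$ can be computed deterministically in at most $\epsilon^{-K'}$ operations, where $K'$ depends only on $b$ and $D$.
\end{theorem}

\begin{remark}
Suppose that every station has a reward satisfying (\ref{eq:r}). Applying the theorem at each station gives the average reward per station and its derivative in $O(d\,\epsilon^{-K'})$ operations. Replacing $\epsilon$ by $\epsilon/d$ handles the total reward. A vector parameter is treated one coordinate at a time.
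\end{remark}

Sections~\ref{sec:lyap} through \ref{sec:deriv} prove Theorem~\ref{thm:main}.

\section{A Lyapunov Bound for Wasted Service Attempts}\label{sec:lyap}

In this section, the network is any one that satisfies (A1)--(A3). We first bound the mean number of wasted attempts, in a way that survives small changes to the rates. An \emph{$\eta$-perturbation} of the network is a process with the same events, each specified by its kind, station, new phase and (for a service attempt) destination. Its rates are the original ones multiplied by factors in $[1-\eta,1+\eta]$, which may depend on the event, the time and the state.

Let $\omega_i=\sum_jG_{ji}\in[1,b]$. The identity $G=I+GR$ gives
\begin{equation}\label{eq:omega}
\sum_j\omega_jR_{ji}=\omega_i-1\leq(1-1/b)\,\omega_i.
\end{equation}

\begin{proposition}\label{prop:mean}
There is $\eta=\eta(b)>0$ with the following property. For every $\eta$-perturbation on $[0,T]$ with $X(0)=0$, and all $i$ and $s\leq T$, we have $\E e^{cX_i(s)}\leq C$. Moreover, the expected number of wasted attempts at $i$ during $(s,s']\subseteq[0,T]$ is at least $(s'-s)/(2b)-C$.
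\end{proposition}

\begin{proof}
By (A1), the Poisson equations $L_i\xi_i(u)=\bar\lambda_i-\lambda_i(u)$ and $L_i\psi_i(u)=\mu_i(u)-\bar\mu_i$ have solutions bounded by $C$. Put
\[
Z_i=\sum_jx_jG_{ji},\qquad\zeta_i=Z_i+\sum_jG_{ji}\,\xi_j(y_j)+\psi_i(y_i).
\]
Here $Z_i$ is the expected number of services that the present customers still need from station $i$, and $|\zeta_i-Z_i|\leq C$. Since $RG-G=-I$,
\[
QZ_i=\sum_j\lambda_j(y_j)G_{ji}-\mu_i(y_i)I(x_i>0),
\]
and therefore
\begin{equation}\label{eq:drift}
Q\zeta_i=\gamma_i-\bar\mu_i+\mu_i(y_i)I(x_i=0).
\end{equation}
An event at station $j$ changes $\zeta_i$ by at most $CG_{ji}$, plus $G_{li}$ if it sends a customer to station $l$. By (A2), each jump of $\zeta_i$ is at most $C$ in size, and so is the sum over all events of rate times absolute jump.

Let $\tilde Q$ be the perturbed generator, and let $\tilde w_i\leq2bI(x_i=0)$ be the perturbed rate of wasted attempts at $i$. For small $\eta$, (\ref{eq:drift}) and (A3) give
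\begin{equation}\label{eq:pdrift}
\tilde Q\zeta_i\leq-\frac1{2b}+\tilde w_i.
\end{equation}
Put $\Phi_i=\exp(\kappa\zeta_i/\omega_i)$. For a sufficiently small $\kappa=\kappa(b)>0$,
\begin{equation}\label{eq:edrift}
\tilde Q\Phi_i\leq\Phi_i\Big(\frac\kappa{\omega_i}\tilde Q\zeta_i+C\kappa^2\Big)\leq-c\,\Phi_i+C\,\Phi_iI(x_i=0).
\end{equation}

When $x_i=0$, we have $Z_i=\sum_jZ_jR_{ji}$. Equivalently, $Z_i/\omega_i=\sum_jp_jZ_j/\omega_j$ with $p_j=\omega_jR_{ji}/\omega_i$. So $\Phi_iI(x_i=0)\leq C\prod_j\Phi_j^{p_j}$, and $\sum_jp_j\leq1-1/b$ by (\ref{eq:omega}). Let
\[
M=1\vee\sup\{\E\Phi_j(X(s),Y(s)):j\in V,\ s\leq T\}.
\]
This is finite because the number of arrivals by time $T$ is dominated by a Poisson variable. H\"older's inequality bounds the mean of the last term in (\ref{eq:edrift}) by $CM^{1-1/b}$. Integrating (\ref{eq:edrift}) from the empty state yields $M\leq C+CM^{1-1/b}$, so that $M\leq C$.

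Since $0\leq x_i\leq Z_i$, this proves the moment bound, and it also gives $\E|\zeta_i(X(s),Y(s))|\leq C$. Integrating (\ref{eq:pdrift}) over $(s,s']$ now proves the second assertion.
\end{proof}

We can now check that $\alpha$ is well defined. The moment bound gives tightness, so an equilibrium distribution exists. Couple two copies of the network as in the proof of Proposition~\ref{prop:coef}. Once all phases agree, both copies dominate a third one that is restarted empty and sees the same events. Their excess customers move according to $R$ at the wasted attempts of the third copy. By (\ref{eq:drift}) and the martingale strong law, there are infinitely many of these at every station. So the excess customers all leave, and the copies coalesce. The equilibrium distribution is therefore unique, and the moment bound shows that the expected reward from an empty start converges to $\alpha$.

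We next turn the bound on the mean into an exponential bound that holds jointly over stations and times. Let $U\subseteq V\times[0,T]$ be a disjoint union of $p$ sets of the form $\{i\}\times(s,s')$, with total length $|U|$. For a set of times $B$, let $N_U(B)$ count the wasted attempts during $B$ whose station and time lie in $U$. For $\beta>0$, put
\[
h(s,x,y)=\E\big[e^{-\beta N_U((s,T])}\,\big|\,X(s)=x,\,Y(s)=y\big].
\]

\begin{proposition}\label{prop:laplace}
There is $\beta=\beta(b)>0$ such that, for all $T$ and $U$:
\begin{enumerate}
\item[(a)] adding one customer, removing one customer, or changing one phase multiplies $h(s,x,y)$ by at most $2$;
\item[(b)] $h(0,0,y)\leq\exp(Cp-c|U|)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $g_i=\sum_jG_{ij}\leq b$, and in this proof put $\kappa=12b^2\beta$. Take $\beta$ so small that $2b\beta\leq1$ and $\kappa\tau_i(u,v)\leq1$ for all $i,u,v$. Write $\bar f_i(x,y)=\sum_u\nu_i(u)f(x,y^{iu})$. Let $\mathcal K$ be the closed convex cone of bounded non-negative functions satisfying
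\begin{align}
f(x,y)\leq f(x+e_i,y)&\leq(1+2\beta g_i)f(x,y),\label{eq:cone1}\\
f(x,y^{iv})-f(x,y^{iu})&\leq\kappa\,\tau_i(u,v)\,\bar f_i(x,y)\label{eq:cone2}
\end{align}
for all $x,y,i,u,v$. We claim that $h(s,\cdot)\in\mathcal K$ for every $s$.

Consider a time interval during which the set of stations belonging to $U$ is constant. There $h$ evolves backward in time under $\sum_iQ^{(i)}$. The operator $Q^{(i)}$ is the $i$th summand of (\ref{eq:gen}), with its service term multiplied by $e^{-\beta}$ when $x_i=0$ and station $i$ belongs to $U$. The operators $K_i=I+Q^{(i)}/(2b)$ are non-negative, and
\[
\exp\Big(s\sum_iQ^{(i)}\Big)=e^{-2bds}\exp\Big(2bs\sum_iK_i\Big).
\]
Since $h(T,\cdot)=1\in\mathcal K$, it suffices to show that $K_if\in\mathcal K$ whenever $f\in\mathcal K$.

Inequality (\ref{eq:cone1}) is inherited term by term, except for the service term when the added customer is at $i$ and $x_i=0$. In that case we must compare $\sum_{j=0}^dR_{ij}f(x+e_j,y')$ with $zf(x,y')$, where $y'=y^{iv}$ and $z\in\{1,e^{-\beta}\}$. Using $\sum_{j\in V}R_{ij}g_j=g_i-1$ and $1+2\beta g_i\leq2$, we find that
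\begin{align*}
f(x,y')\leq\sum_{j=0}^dR_{ij}f(x+e_j,y')&\leq(1+2\beta g_i-2\beta)f(x,y')\\
&\leq(1+2\beta g_i)e^{-\beta}f(x,y'),
\end{align*}
as required.

Inequality (\ref{eq:cone2}) at a station $l\neq i$ is inherited because $K_i$ is non-negative and does not involve $y_l$. At station $i$, averaging (\ref{eq:cone2}) over $u$ gives $f\leq2\bar f_i$. Together with (\ref{eq:cone1}), this yields
\begin{equation}\label{eq:err}
\Big|K_if-\Big(I+\frac{L_i}{2b}\Big)f\Big|\leq2b\beta\,\bar f_i=\frac\kappa{6b}\,\bar f_i.
\end{equation}
For $u\neq v$, couple the transitions of $I+L_i/(2b)$ from $u$ and from $v$ so that at most one of the two phases moves. By the first-step equation for meeting times, the expected value of $\tau_i$ after this step is $\tau_i(u,v)-1/(2b)$. Also, $I+L_i/(2b)$ preserves $\bar f_i$. Hence (\ref{eq:cone2}) and (\ref{eq:err}) give
\begin{align*}
K_if(x,y^{iv})-K_if(x,y^{iu})&\leq\kappa\Big(\tau_i(u,v)-\frac1{6b}\Big)\bar f_i(x,y),\\
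\overline{(K_if)}_i&\geq\Big(1-\frac\kappa{6b}\Big)\bar f_i.
\end{align*}
As $\kappa\tau_i(u,v)\leq1$, these imply (\ref{eq:cone2}) for $K_if$. The claim follows.

By the claim, each of the changes in (a) multiplies $h$ by a factor in $[1-C\beta,1+C\beta]$, for $\beta$ small and $C$ independent of $\beta$. This proves (a).

For (b), start from $(0,y)$, put $N=N_U([0,T])$, and define $d\tilde\Prob=e^{-\beta N}d\Prob/h(0,0,y)$. This is a Doob transform. Under $\tilde\Prob$, the rate of each event is multiplied by the ratio of the values of $h$ after and before it, and also by $e^{-\beta}$ if it is a wasted attempt in $U$. For small $\beta$ this is an $\eta$-perturbation, so $\tilde\E N\geq|U|/(2b)-Cp$ by Proposition~\ref{prop:mean}. Jensen's inequality gives
\[
1/h(0,0,y)=\tilde\E e^{\beta N}\geq\exp(\beta\,\tilde\E N),
\]
which proves (b).
\end{proof}

\section{Dimension-Free Error Bounds for the Reward}\label{sec:analytic}

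For $t\in[0,1]$, let $A(t)=\lim_{T\to\infty}F_T(t)$ be the equilibrium reward under admission probability $t$, so that $\alpha=A(1)$.

\begin{theorem}\label{thm:analytic}
Assume (A1)--(A3) and (\ref{eq:r}). There are $\delta>0$ and $C$, depending only on $b$, such that $A$ extends holomorphically to
\[
\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\delta\},
\]
with $|A|\leq C$ on $\Omega$. Its Taylor coefficients at $0$ are the $a_k$ of Proposition~\ref{prop:coef}.
\end{theorem}

\begin{proof}
We will show that
\begin{equation}\label{eq:goal}
|F_T^{(k)}(t)|/k!\leq C^k\qquad(k\geq1,\ T>0,\ 0\leq t\leq1).
\end{equation}
Proposition~\ref{prop:mean} gives $|F_T|\leq C$ on $[0,1]$. So (\ref{eq:goal}) bounds $F_T$ on a set $\Omega$ of the stated form, uniformly in $T$. By Vitali's theorem, $F_T$ then converges locally uniformly on $\Omega$. Its Taylor coefficients converge too, and the theorem follows.

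Fix $k$, $T$ and $t$, and put $P_s=e^{sQ_t}$. Events now refer to the network with admission probability $t$. Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
\frac{F_T^{(k)}(t)}{k!}=\sum\int_{0<s_1<\dots<s_k<T}\big(P_{s_1}H_1P_{s_2-s_1}\cdots H_kP_{T-s_k}r\big)(0,y)\,ds,
\end{equation}
where the sum is over all choices of operators $H_a=H_{i_aj_av_a}$ from (\ref{eq:H}).

\medskip\noindent\emph{Step 1: a representation by marks.}
For $S\subseteq V$, put $\Delta_S=\prod_{i\in S}\Delta_i$, and regard $S$ as the set of marked stations. We suppress the phases in the next three displays. With the convention $\Delta_0=0$,
\begin{equation}\label{eq:id1}
\Delta_S(f\circ\Gamma_{ij})(x)=
\begin{cases}
\Delta_j\Delta_{S\setminus\{i\}}f(x),&i\in S,\ x_i=0,\\
(\Delta_Sf)(\Gamma_{ij}x),&\text{otherwise.}
\end{cases}
\end{equation}
The first case holds because $\Gamma_{ij}(x+e_i)=x+e_j$ and $\Gamma_{ij}x=x$ whenever $x_i=0$. In the second case, $\Gamma_{ij}$ commutes with adding customers in $S$. Similarly, the function $\hat f(x)=I(x_i>0)\Delta_jf(x-e_i)$ satisfies
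\begin{equation}\label{eq:id2}
\Delta_S\hat f(x)=
\begin{cases}
\Delta_j\Delta_Sf(x-e_i),&x_i>0,\\
\Delta_j\Delta_{S\setminus\{i\}}f(x),&x_i=0,\ i\in S,\\
0,&x_i=0,\ i\notin S.
\end{cases}
\end{equation}
Finally, for $j\in V$,
\begin{equation}\label{eq:id3}
\Delta_j\Delta_Sf(x)=
\begin{cases}
\Delta_{S\cup\{j\}}f(x),&j\notin S,\\
\Delta_Sf(x+e_j)-\Delta_Sf(x),&j\in S.
\end{cases}
\end{equation}

Fix the times $s_a$ and the triples $(i_a,j_a,v_a)$. We define a process $(X,Y,S)$ that starts at $(0,y,\emptyset)$ and carries a weight, initially $1$. Killing the process sets the weight to $0$. There are three rules.
\begin{enumerate}
\item[(i)] To \emph{place a mark} at $j\notin S$, add $j$ to $S$. If $j\in S$, the mark \emph{merges} with the one already there, and we toss a fair coin. On heads, add a customer at $j$ and multiply the weight by $2$. On tails, multiply the weight by $-2$.
\item[(ii)] Between the times $s_a$, the pair $(X,Y)$ undergoes the events of the network. At a wasted attempt at a marked station $i$ with destination $j$, remove the mark from $i$. If $j=0$, kill the process. Otherwise place the mark at $j$; we call this a \emph{hop}.
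\item[(iii)] At time $s_a$ there is a \emph{birth}. Write $(i,j,v)$ for the $a$th triple. Multiply the weight by the coefficient $\lambda_j(Y_j,v)$ or $\mu_i(Y_i,v)R_{ij}$ in (\ref{eq:H}), and make the phase change shown there. If $i\neq0$, remove a customer from $i$; if there is none, remove the mark from $i$; if there is neither, kill the process. Then place a new mark at $j$.
\end{enumerate}

Let $\mathcal Df(x,y,S)=\Delta_Sf(x,y)$, and let $\mathcal L$ be the bounded generator of the weighted dynamics in (ii). Identities (\ref{eq:id1}) and (\ref{eq:id3}) say that $\mathcal DQ_t=\mathcal L\mathcal D$, so $\mathcal DP_s=e^{s\mathcal L}\mathcal D$. Identities (\ref{eq:id2}) and (\ref{eq:id3}) say that $\mathcal DH_af$ is the weighted expectation of $\mathcal Df$ after rule (iii). Hence the integrand in (\ref{eq:duhamel}) is the expectation of the final weight times $\Delta_{S(T)}r(X(T),Y(T))$.

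Unless the process is killed, $S(T)$ is non-empty. For non-empty $S$, we have $\Delta_Sr=0$ unless $S=\{o\}$, and $|\Delta_or|\leq1$. Call a history \emph{successful} if it is not killed and $S(T)=\{o\}$. There are at most $k$ merges. With the convention $R_{0j}=1$, the integrand in (\ref{eq:duhamel}) is therefore at most
\begin{equation}\label{eq:succ}
(2b)^k\prod_{a=1}^kR_{i_aj_a}\cdot\Prob(\text{success})
\end{equation}
in absolute value.

\medskip\noindent\emph{Step 2: skeletons.}
In a successful history, the marks trace out a tree rooted at station $o$ and time $T$. Its other vertices are the births and the merges. From each of these, one edge follows the resulting mark forward in time until it merges, is removed by a birth, or reaches the root. Edges of zero duration are allowed. A birth has at most one incoming edge. A merge has two, which we order by putting the resident mark first. So we obtain a plane tree with at most $2k$ edges, whose shape determines which vertices are births.

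The \emph{skeleton} $\mathcal T$ of the history consists of this plane tree, the triple $(i,j,v)$ of each birth, and two items for each edge $e$. The first is the sequence of stations visited along $e$, which has $\ell_e\geq0$ hops. The second is the integer
\[
n_e=\lfloor\text{end time of }e\rfloor-\lfloor\text{start time of }e\rfloor.
\]
Put $\ell=\sum_e\ell_e$ and $n=\sum_en_e$, and let $w(\mathcal T)$ be the product of $R_{ij}$ over all hops from $i$ to $j$. Only skeletons with $w(\mathcal T)>0$ can occur.

A history also determines a bijection $\iota$ from $\{1,\dots,k\}$ to the births of $\mathcal T$, recording their order. Let $E(\mathcal T,\iota,s)$ be the event of success with skeleton $\mathcal T$ and order $\iota$, when the birth times are $s=(s_1,\dots,s_k)$ and the triples are those prescribed by $(\mathcal T,\iota)$.

The integers $n_e$ and $\lfloor T\rfloor$ confine the time of each birth of $\mathcal T$ to a unit interval. As $\iota$ varies, the compatible ordered vectors $s$ correspond to disjoint parts of the product of these $k$ intervals. Their total volume is thus at most $1$. So (\ref{eq:duhamel}) and (\ref{eq:succ}) give
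\begin{equation}\label{eq:skel}
\frac{|F_T^{(k)}(t)|}{k!}\leq(2b)^k\sum_{\mathcal T}\Big(\prod_{\text{births }(i,j,v)}R_{ij}\Big)\sup_{\iota,s}\Prob(E(\mathcal T,\iota,s)).
\end{equation}

\medskip\noindent\emph{Step 3: the probability of a skeleton.}
Fix $\mathcal T,\iota,s$ and write $E=E(\mathcal T,\iota,s)$. We claim that
\begin{equation}\label{eq:prob}
\Prob(E)\leq w(\mathcal T)\min\{1,\,C_1^{k+\ell}e^{-c_1n}\},
\end{equation}
where $C_1\geq1$ and $c_1>0$ depend only on $b$.

As long as the history is consistent with $(\mathcal T,\iota)$, each mark is at a known position on a known edge of $\mathcal T$. So at most one destination is allowed for its next hop. Let $\Lambda$ be the process that starts at $1$, is multiplied by $1/R_{ij}$ at each allowed hop from $i$ to $j$, and drops to $0$ when the history becomes inconsistent or is killed. At a wasted attempt at a marked station, the multiplier has mean at most $t\leq1$, given the past and the new phase. Hence $\Lambda$ is a supermartingale. Since $\Lambda(T)=1/w(\mathcal T)$ on $E$, we get $\Prob(E)\leq w(\mathcal T)$.

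For the other bound, partition $E$ according to the integer parts of all hop times. For any $z>0$, the number of parts is at most
\begin{equation}\label{eq:count}
\prod_e\binom{n_e+\ell_e}{\ell_e}\leq(1+z)^{n+\ell}z^{-\ell}\leq e^{zn}(1+1/z)^\ell.
\end{equation}
Fix a non-empty part $E'$. Each edge $e$ consists of $\ell_e+1$ sojourns at stations, so there are at most $\ell+2k$ sojourns. For each of them, $E'$ fixes the station $i$ and the integer parts $l\leq l'$ of its start and end times. Let $U$ be the union of the sets $\{i\}\times(l+1,l')$ over the sojourns with $l'\geq l+2$. These deterministic sets are disjoint, because a station never holds two marks, and
\[
|U|\geq n-\ell-2k.
\]
A wasted attempt at a marked station ends the sojourn there. Hence $N_U([0,T])=0$ on $E'$.

Let $h$ be the function of Proposition~\ref{prop:laplace} for this $U$ and the generator $Q_t$. Besides the events of the network, $(X,Y)$ undergoes at most $k$ additions of a customer under rule (i), and at most $k$ removals and $k$ phase changes under rule (iii). Let $J(u)\leq3k$ count these interventions up to time $u$. Then
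\[
2^{-J(u)}\,\Lambda(u)\,e^{-\beta N_U([0,u])}\,h(u,X(u),Y(u)),\qquad0\leq u\leq T,
\]
is a supermartingale. To see this, note that the product of the last two factors has zero drift under the events of the network. At a wasted attempt, the new value of that product does not depend on the destination, while the multiplier of $\Lambda$ has mean at most $1$. Each intervention multiplies $h$ by at most $2$, which is offset by the first factor.

Comparing times $0$ and $T$, and using Proposition~\ref{prop:laplace}(b), we obtain
\[
\Prob(E')\leq8^kw(\mathcal T)\,h(0,0,y)\leq w(\mathcal T)\,C^{k+\ell}e^{-cn}.
\]
Summing over the parts, with $z=c/2$ in (\ref{eq:count}), proves (\ref{eq:prob}).

\medskip\noindent\emph{Step 4: summing over skeletons.}
Choose $\varepsilon_0\in(0,1]$ so small that $C_1^{\varepsilon_0}(1-1/b)<1$. Since $\min\{1,z\}\leq z^{\varepsilon_0}$, the right side of (\ref{eq:prob}) is at most
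\[
C_1^k\,w(\mathcal T)\prod_eC_1^{\varepsilon_0\ell_e}e^{-\varepsilon_0c_1n_e}.
\]
There are at most $2\cdot16^k$ plane trees with at most $2k$ edges. Fix one and choose the remaining data outward from the root. The last station of each edge is then already determined. It is $o$ if the edge ends at the root, the first station of the outgoing edge if it ends at a merge, and the station $i$ of the triple if it ends at a birth.

By (\ref{eq:omega}), the column sums of $R^l$ are at most $b(1-1/b)^l$. Summing over the data of one edge therefore contributes a factor of at most
\[
\sum_{l\geq0}b\,(1-1/b)^lC_1^{\varepsilon_0l}\cdot\sum_{n'\geq0}e^{-\varepsilon_0c_1n'}\leq C.
\]
At a birth, $j$ is the first station of the outgoing edge. Summing $R_{ij}$ over $i\in V\cup\{0\}$ and $v$ contributes at most $b^2$. So the right side of (\ref{eq:skel}) is at most $C^k$. This proves (\ref{eq:goal}), and with it the theorem.
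\end{proof}

We now bound the error of $\alpha_m$. Put $\varrho=(1-e^{-2/\delta}/2)/\chi>1$. For $|z|\leq\varrho$, the number $1-\chi z$ has positive real part and modulus between $e^{-2/\delta}/2$ and $2$. Hence
\[
-\frac\delta2\log2\leq\operatorname{Re}\Psi(z)\leq1+\frac\delta2\log2,\qquad|\operatorname{Im}\Psi(z)|\leq\frac{\pi\delta}4,
\]
so that $\Psi(z)\in\Omega$. By Theorem~\ref{thm:analytic} and Cauchy's estimate, the $n$th Taylor coefficient of $A(\Psi(z))$ is at most $C\varrho^{-n}$ in modulus. These coefficients sum to $A(\Psi(1))=\alpha$. Since $\Psi(0)=0$, those of order at most $m$ sum to the quantity $\alpha_m$ in (\ref{eq:alpham}). We conclude that
\begin{equation}\label{eq:value}
|\alpha-\alpha_m|\leq C\varrho^{-m}.
\end{equation}

\begin{remark}
Neither Theorem~\ref{thm:analytic} nor (\ref{eq:value}) involves the degree bound $D$. For arbitrary routing subject to (A1)--(A3), and $d\geq2$, taking $D=d$ gives $\alpha$ to within $\epsilon\leq1/2$ in $d^{C\log(1/\epsilon)}$ operations.
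\end{remark}

\section{Dimension-Free Error Bounds for the Derivative}\label{sec:deriv}

In this section we assume (A4), and $C$ and $c$ may also depend on $D$. The bound (\ref{eq:value}) holds for all real $\theta$ with $|\theta-\theta_0|<1/b$, with the same weights $c_{m,k}$. To differentiate it, we need only a crude bound on $\alpha_m$ at nearby complex $\theta$.

Fix a real $\theta_1$ with $|\theta_1-\theta_0|\leq1/(2b)$, an integer $m\geq1$, and a set $W\ni o$ with $|W|\leq m+1$. For complex $\theta$ with $|\theta-\theta_1|\leq1/(4b)$, (A4) and Cauchy's estimate give the operator norm bounds
\[
\|H^W(\theta)\|\leq Cm,\qquad\|Q_0^W(\theta)-Q_0^W(\theta_1)\|\leq Cm|\theta-\theta_1|.
\]
These matrices still have zero row sums. By Proposition~\ref{prop:coef}(a) and a Neumann series, $Q_0^W(\theta)$ has an inverse of norm at most $Cm^2$ on the zero-sum vectors over $\mathcal S(W,m)$, provided that $|\theta-\theta_1|\leq c/m^3$.

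On this disc, (\ref{eq:rec}) has a unique solution, which is holomorphic in $\theta$. The vector $\pi_k(\theta)$ is still supported on $\mathcal S(W,k)$, because the zero-sum vectors with that support form an invariant subspace for $Q_0^W(\theta)$. From
\[
(\pi_0(\theta)-\pi_0(\theta_1))Q_0^W(\theta)=-\pi_0(\theta_1)\big(Q_0^W(\theta)-Q_0^W(\theta_1)\big)
\]
we get $\|\pi_0(\theta)\|\leq C$, and then $\|\pi_k(\theta)\|\leq C(Cm^3)^k$. Also, $|r|\leq m+1$ on $\mathcal S(W,m)$, the sum (\ref{eq:cluster}) has at most $C^m$ terms, and $0\leq c_{m,k}\leq1$. So $\alpha_m$ is holomorphic on the disc, with $|\alpha_m|\leq e^{Cm^2}$.

Now put $\phi_m=\alpha_{m+1}-\alpha_m$ and $\rho_m=c/(m+1)^3$. On the disc of radius $\rho_m$ about $\theta_1$, we have $|\phi_m|\leq e^{Cm^2}$. On its real diameter, (\ref{eq:value}) gives $|\phi_m|\leq C\varrho^{-m}$. Let $P$ be the Taylor polynomial of $\phi_m$ about $\theta_1$ of degree $n\geq1$. For $|\theta-\theta_1|\leq\rho_m/2$,
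\[
|\phi_m(\theta)-P(\theta)|\leq e^{Cm^2}2^{-n}.
\]
We can choose $n$ of order $m^2$ so that the right side is at most $\varrho^{-m}$. Then $|P|\leq C\varrho^{-m}$ on $[\theta_1-\rho_m/2,\theta_1+\rho_m/2]$.

Bernstein's inequality states that a polynomial of degree $n$ bounded by $M$ on $[-1,1]$ has derivative at most $nM$ in modulus at $0$. Rescaling gives
\[
|\phi_m'(\theta_1)|=|P'(\theta_1)|\leq\frac{2n}{\rho_m}\,C\varrho^{-m}\leq Cm^5\varrho^{-m}.
\]
This bound is summable in $m$ and uniform in $\theta_1$. Hence $\alpha$ is continuously differentiable for $|\theta-\theta_0|<1/(2b)$, and
\begin{equation}\label{eq:grad}
|\alpha'(\theta_0)-\alpha_m'(\theta_0)|\leq Cm^5\varrho^{-m}.
\end{equation}
Inequalities (\ref{eq:value}) and (\ref{eq:grad}) give the error bound of Theorem~\ref{thm:main}. That bound is at most $\epsilon/2$ for some $m\leq C\log(1/\epsilon)$, and the cost $D^{Cm}$ found in Section~\ref{sec:approx} is then at most $\epsilon^{-K'}$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

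\section{Examples}

\subsection{A Single Queue}

For the $M/M/1$ queue with utilization $\rho$ and $r(x)=x$, we have $A(t)=t\rho/(1-t\rho)$. The pole at $t=1/\rho$ forces $\delta\leq(1-\rho)/\rho$. So the neighborhood in Theorem~\ref{thm:analytic}, although independent of the number of stations, must depend on the stability margin.

\subsection{A Network of Unreliable Servers}

Place a station at each vertex of a finite $D$-regular graph. Customers arrive at each station in a Poisson stream of rate $\lambda>0$. Each server fails at rate $\sigma_->0$ and is repaired at rate $\sigma_+>0$, whether or not it is busy, and it serves at rate $\mu>0$ while it is up. A served customer joins a uniformly chosen neighbor with probability $p\in(0,1)$ and otherwise leaves.

Every row and column of $G$ sums to $1/(1-p)$. The traffic condition is therefore
\begin{equation}\label{eq:stab}
\frac\lambda{1-p}<\frac{\mu\sigma_+}{\sigma_++\sigma_-}.
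\end{equation}
Let $\theta$ be any one of the five parameters. Whenever (\ref{eq:stab}) holds at $\theta_0$, conditions (A1)--(A4) hold with a value of $b$ that does not depend on the graph. So, for fixed $D$ and each fixed parameter vector satisfying (\ref{eq:stab}), the mean queue length at a given station and its five partial derivatives can be enclosed in intervals of length $\epsilon$ at a cost polynomial in $1/\epsilon$, on $D$-regular graphs of every size.

\end{document}
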